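# Universal Pattern Capacity of a Sparse Perceptron for Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

A perceptron with $N$ inputs is required to respond to $q$ random stimuli and to as few others as possible. For $1\ll q\ll N$, we prove that the smallest false-positive probability is $\exp[-(1+o(1))N/2q]$ for every log-concave input distribution, whatever the dependence among its components. We also find the optimal trade-off with false negatives caused by Gaussian noise. The mean and covariance of the inputs suffice to reach this performance if $q\gg\ln N$, and in general do not if $q\ll\ln N$. For the heavy-tailed unimodal densities $V^{-(N+\alpha)}$, with $V$ convex and $\alpha\ge1$, we determine the best and worst false-positive exponents. The Gaussian value holds throughout this class if and only if $\alpha\gg N/q$. The proofs use the recent solution of the Kannan–Lovász–Simonovits conjecture.

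---

Many sensory neurons fire for a handful of stimuli and stay silent for nearly everything else. Kenyon cells of the insect olfactory system do so even though their inputs are broadly tuned [1]. Selectivity of this kind concerns rare events, so it might be expected to depend on fine details of the input statistics, which are neither Gaussian nor independent across inputs. Here we show that, for a large class of distributions, the best attainable selectivity does not depend on these details.

The model neuron is a perceptron with weights $w\in\mathbb R^N$ and threshold $\theta$, which responds to an input $u$ when $w\cdot u\ge\theta$. Itskov and Abbott [2] required it to respond to $q$ selected stimuli, given only statistical information about the others. For Gaussian inputs, they obtained a false-positive probability of about $\exp(-N/2q)$. They suggested that other unimodal distributions would behave similarly, though with different capacities.

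We find that for log-concave densities, meaning $e^{-V}$ with $V$ convex, the capacity exponent does not change at all. This class includes the uniform distribution on any convex body. We then determine when the perceptron of Ref. [2] is itself optimal, and how heavy the tails can become before the Gaussian answer fails.

The classic theory treats a complete list of stimuli that is known in advance [3,4]. Its sparse limit is understood precisely for Gaussian inputs [5,6], and Ref. [6] also gives bounds for sub-Gaussian inputs. For general log-concave inputs, results on random polytopes allow any $q$ of $r$ stimuli to be separated from the rest when $\ln(r/N)$ is at most of order $\sqrt{N/q}$ [7]. Stochastic separation theorems give an exponent of order $\sqrt N$ for one stimulus and a linear discriminant [8]. For $q=1$, the optimal false-positive probability is Tukey's half-space depth, whose mean is known up to constants in the exponent [9]. The central limit theorem does not settle our question, because the relevant events lie $\sqrt{N/q}$ standard deviations from the mean.

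In our setting, the selected stimuli $\xi^1,\dots,\xi^q$ and all nonselected stimuli are drawn independently from a density $\mu$ on $\mathbb R^N$, which may depend arbitrarily on $N$. Throughout,
$$q\to\infty,\qquad D\stackrel{\rm def}{=}\frac N{2q}\to\infty .$$
The abbreviation "whp" means with probability tending to 1 over the selected stimuli. A perceptron is *admissible* if it responds to all of them. Its false-positive probability is $P_{\rm fp}=\mu\{w\cdot u\ge\theta\}$, and $P_*$ is the infimum of $P_{\rm fp}$ over admissible perceptrons.

For log-concave $\mu$, we also add Gaussian noise of covariance $\sigma^2\,\mathrm{Cov}\,\mu$, with $\sigma>0$ fixed. The false-negative probability $P_{\rm fn}$ is the largest, over $i$, of the probabilities that a noisy copy of $\xi^i$ evokes no response. After an affine change of variables, a log-concave $\mu$ is *isotropic*, with zero mean and identity covariance, and we use these coordinates. We write $\xi$ for the $N\times q$ matrix of selected stimuli, $\bar\xi$ for their average, and $\Gamma=\xi^T\xi$.

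Our three results are the following.

(I) *Let $\mu$ be log-concave and fix $0\le\kappa<1$. Whp there is an admissible perceptron with*
$$\ln\frac1{P_{\rm fp}}\ge[(1-\kappa)^2-o(1)]D,\qquad \ln\frac1{P_{\rm fn}}\ge\Big[\frac{\kappa^2}{\sigma^2}-o(1)\Big]D. \tag{1}$$
*Whp every admissible perceptron that satisfies the second inequality has $\ln(1/P_{\rm fp})\le[(1-\kappa)^2+o(1)]D$. In particular, $\ln(1/P_*)=(1+o(1))D$ whp.*

The two capacities of Ref. [2] are the numbers of nonselected stimuli and of noisy presentations that can be handled without error. By independence, their logarithms are given to leading order by the exponents in (1).

(II) *If $q/\ln N\to\infty$, the perceptron of Ref. [2],*
$$w_0=2D\,\xi\Gamma^{-1}\mathbf 1,\qquad\theta=2(1-\kappa)D,\qquad\mathbf 1=(1,\dots,1)^T, \tag{2}$$
*satisfies (1) whp for every isotropic log-concave $\mu$. If $q/\ln N\to0$, consider any rule that builds an admissible perceptron from the selected stimuli and the mean and covariance of $\mu$. There is a log-concave $\mu$ for which this rule gives $\ln(1/P_{\rm fp})=o(D)$ with probability at least $\frac12-o(1)$.*

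(III) *Let $\mu=V^{-(N+\alpha)}$, where $V:\mathbb R^N\to(0,\infty]$ is convex and $\alpha\ge1$ may depend on $N$. Whp*
$$(1-o(1))E_\alpha(D)\le\ln\frac1{P_*}\le(1+o(1))D,\qquad E_\alpha(D)\stackrel{\rm def}{=}\max_{s\ge0}\Big[\alpha\ln\Big(1+\frac s\alpha\Big)-\frac{s^2}{4D}\Big]. \tag{3}$$
*For every such $\alpha$, each bound is attained by a member of the class.*

The densities in (III) are those of Borell's convex measures [10]. They are unimodal, and include the log-concave densities and Student's distribution with $\alpha$ degrees of freedom. The ratio $E_\alpha(D)/D$ is a strictly increasing function of $\alpha/D$ with limit 1, so the bounds agree exactly when $\alpha/D\to\infty$. For $\alpha\ll D$, we have $E_\alpha(D)\sim\frac\alpha2\ln(D/\alpha)$.

We begin with the known facts that we use. The letters $c,C$ denote positive constants, which may depend on their subscripts. We write $h$ for entropy, $\mathrm{KL}$ for relative entropy, and $G$ for a standard Gaussian vector. Log-concavity is preserved by independent sums, projections, and conditioning on convex sets.

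Let $X\in\mathbb R^n$ have a log-concave density $g$ and covariance $\Sigma$. The Kannan–Lovász–Simonovits inequality, proved in the recent preprints [11], states that
$$\mathrm{Var}\,f(X)\le C_0\,\mathbb E[\nabla f\cdot\Sigma\nabla f] \tag{4}$$
for locally Lipschitz $f$, with $C_0$ universal. Given (4), Theorems 1 and 6 of Ball and Nguyen [12] show that the gap between $h(X)$ and the entropy of the matching Gaussian is at most $Cn$. They also show that the gap shrinks by a fixed factor when two independent copies are added. Thus, for $k$ a power of 2,
$$0\le\tfrac12\ln\det(2\pi ek\Sigma)-h(X_1+\dots+X_k)\le Cnk^{-c}. \tag{5}$$
The function $s\mapsto\ln(s^n\int g^s)$ is concave for $s>0$ [13]. Its tangent at $s=1$ gives
$$\ln\int g^s\le(1-s)h(g)+n(s-1-\ln s). \tag{6}$$
For isotropic log-concave stimuli, Theorem 3.3 of Ref. [7] bounds $\|\Gamma/N-I\|$ whp by $C\sqrt{q/N}\ln(eN/q)$ plus any bound that holds whp for $\max_i\big||\xi^i|^2/N-1\big|$. The exponential concentration implied by (4) makes this maximum $o(1)$. Hence, for some sequence $\eta_N\to0$,
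$$\|\Gamma/N-I\|\le\eta_N\quad\text{whp}. \tag{7}$$

We also use the function $\Lambda_\mu(w)=\ln\mathbb E\,e^{w\cdot u}$ and its Legendre transform $\Lambda^*$. For log-concave $\mu$, the domain of $\Lambda_\mu$ is open. The tilted density $\mu_w\propto e^{w\cdot u}\mu$ is log-concave, with mean $\nabla\Lambda_\mu(w)$ and covariance $\nabla^2\Lambda_\mu(w)$. The transform $\Lambda^*$ is finite exactly on the interior of the support. Each point $x$ there is the mean of one tilt, for which $\mathrm{KL}(\mu_w\|\mu)=\Lambda^*(x)$ (see Ref. [14]). For a closed half-space $H$ and $0<\varepsilon<1$,
$$\inf_H\Lambda^*\le\ln\frac1{\mu(H)}\le\frac{\inf_H\Lambda^*+\ln(2/\varepsilon)}{1-\varepsilon}. \tag{8}$$
The first inequality is Chernoff's bound, and the second is due to Brazitikos and Chasapis [15].

The mechanism behind our results is that a change of measure of relative entropy $o(N)$, within the log-concave class, can appreciably alter only $o(N)$ eigenvalues of the covariance. To show this, we refine a determinant estimate of Giannopoulos and Pafis [14]. For log-concave densities $f,g$ on $\mathbb R^n$, nonnegativity of $\mathrm{KL}(f\,\|\,g^s/\!\int g^s)$ gives
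$$h(f)\le s\,[h(f)+\mathrm{KL}(f\|g)]+\ln\int g^s .$$
Put $v=[h(f)-h(g)]/n$ and use (6) with $s=e^{-v}$. The result is
$$\mathrm{KL}(f\|g)\ge n(e^v-1-v). \tag{9}$$
Apply this to sums of $k$ copies, whose relative entropy is at most $k\,\mathrm{KL}(f\|g)$. Since $|v|\le\varepsilon+C_\varepsilon(e^v-1-v)$, choosing $k$ large in (5) gives, for every $\varepsilon>0$,
$$|\ln\det\mathrm{Cov}f-\ln\det\mathrm{Cov}\,g|\le\varepsilon n+C_\varepsilon\mathrm{KL}(f\|g). \tag{10}$$

Now let $\mu$ be isotropic and log-concave, and let $\nu$ be log-concave. Suppose that $\mathrm{Cov}\,\nu$ has $j$ eigenvalues above $e^{2\varepsilon}$, or $j$ below $e^{-2\varepsilon}$. Projecting onto their eigenvectors does not increase relative entropy, so (10) gives $\varepsilon j\le C_\varepsilon\mathrm{KL}$, with the two measures in either order. We refer to the consequence as *rigidity*:

*If $\mathrm{KL}(\mu\|\nu)$ or $\mathrm{KL}(\nu\|\mu)$ is $o(N)$, all but $o(N)$ eigenvalues of $\mathrm{Cov}\,\nu$ are $1+o(1)$, uniformly in $\mu$ and $\nu$.*

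The exceptional eigenvalues can also be controlled. Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of $\mathrm{Cov}\,\nu$, and let $f,g$ be the projections of $\nu,\mu$ onto the first $j$ eigenvectors. Then (5) with $k=1$ gives $v\ge\frac12\ln a_j-C$. As $v\le e^v/2$, (9) yields
$$a_j\le C\,[1+\mathrm{KL}(\nu\|\mu)/j]^2. \tag{11}$$

We now construct the optimal weights. To cover (III) as well, we prove a more general statement.

*Let $\mu$ be isotropic and log-concave. Let $\nu$ be log-concave with zero mean and $\mathrm{KL}(\mu\|\nu)=o(N)$, and let $0<p=o(N)$. Whp, for every $\tau\in\mathbb R^q$ with $|\tau|^2\le2pN$, there is a $w$ with*
$$\xi^Tw=\tau,\qquad\Lambda_\nu(w)\le(1+o(1))p,\qquad|w|^2\le(2+o(1))p. \tag{12}$$

Fix $\delta>0$, and let $\Phi$ be the Legendre transform of $\Psi(w)=\Lambda_\nu(w)+\delta|w|^2/2$. It is smooth, convex, and nonnegative on $\mathbb R^N$, with $\Phi(0)=0$. At $w=\nabla\Phi(z)$, we have $\nabla^2\Phi(z)=(\mathrm{Cov}\,\nu_w+\delta I)^{-1}$. Thus $|w|\le|z|/\delta$ and $\Lambda_\nu(w)\le w\cdot z\le|z|^2/\delta$. Because $\mu$ has zero mean,
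$$\mathrm{KL}(\mu\|\nu_w)=\mathrm{KL}(\mu\|\nu)+\Lambda_\nu(w).$$
Rigidity therefore applies to $\nu_w$ whenever $|z|^2=o(N)$. Uniformly on any such ball, the remainder $R(z)=\Phi(z)-|z|^2/[2(1+\delta)]$ satisfies
$$\|\nabla^2R\|\le1/\delta,\qquad\mathrm{Tr}[(\nabla^2R)^2]=o(N). \tag{13}$$

Let $Z$ be a log-concave vector with $|Z|^2\le(1+\eta_N)N$, whose relative entropy with respect to some isotropic log-concave law is $o(N)$. We claim that, for $t\to0$,
$$\mathbb E\,\Phi(\sqrt tZ)=(1+o(1))\frac{tN}{2(1+\delta)}. \tag{14}$$
Put $\Sigma=\mathrm{Cov}\,Z$. Rigidity gives $\mathrm{Tr}(I-\Sigma)_+=o(N)$, while $\mathrm{Tr}\,\Sigma+|\mathbb EZ|^2\le(1+\eta_N)N$. It follows that $\mathbb E|Z|^2=(1+o(1))N$, that $|\mathbb EZ|^2=o(N)$, and that $\mathrm{Tr}(\Sigma-I)_+=o(N)$.

For $0\le y\le1$, apply (4) to each component of $W=\nabla R(y\sqrt tZ)$. By (13),
$$\mathbb E|W-\mathbb EW|^2\le C_0t\,\mathbb E\,\mathrm{Tr}(\nabla^2R\,\Sigma\,\nabla^2R)\le C_0t\,[o(N)+\delta^{-2}\mathrm{Tr}(\Sigma-I)_+]=o(tN).$$
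Also $|W|\le\sqrt t|Z|/\delta$. Splitting $W$ into its mean and its fluctuation, we obtain $\mathbb E[\sqrt tZ\cdot W]=o(tN)$ from the Cauchy–Schwarz inequality. Integrating over $y$ gives $\mathbb ER(\sqrt tZ)=o(tN)$, which proves (14).

Convexity turns this average into a probability estimate. Fix $\varepsilon>0$. For nonzero $\lambda\in\mathbb R^q$ with $|\lambda|=o(1)$, consider the event
$$|\xi\lambda|^2\le(1+\eta_N)N|\lambda|^2,\qquad\Phi(\xi\lambda)\le(1-\varepsilon)\frac{N|\lambda|^2}{2(1+\delta)}. \tag{15}$$
It restricts the isotropic log-concave vector $\xi\lambda/|\lambda|$ to a convex set. If its probability were $e^{-o(N)}$ along a subsequence, the conditioned vector would qualify as $Z$ and contradict (14) with $t=|\lambda|^2$. Its probability is therefore exponentially small in $N$, uniformly on any ball of radius $o(1)$.

Take the ball of radius $\varrho=3(1+\delta)\sqrt{2p/N}$. It has an $\varepsilon\varrho$-net of at most $(3/\varepsilon)^q=e^{o(N)}$ points, and whp (15) occurs at none of them. Under (7), the first condition in (15) always holds, and $\lambda\mapsto\Phi(\xi\lambda)$ has Lipschitz constant at most $2N\varrho/\delta$ on the ball. Since $\varepsilon$ is arbitrary, whp
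$$\Phi(\xi\lambda)\ge\frac{N|\lambda|^2}{2(1+\delta)}-o(p)\qquad\text{for all }|\lambda|\le\varrho .$$

The concave function $\lambda\cdot\tau-\Phi(\xi\lambda)$ vanishes at the origin and is at most $-3(1+\delta)p+o(p)$ on the boundary of this ball. It therefore has an interior maximum. There $w=\nabla\Phi(\xi\lambda)$ satisfies $\xi^Tw=\tau$ and
$$\Lambda_\nu(w)+\frac\delta2|w|^2=\lambda\cdot\tau-\Phi(\xi\lambda)\le(1+\delta)\frac{|\tau|^2}{2N}+o(p).$$
By (7), $|w|^2\ge(1-o(1))|\tau|^2/N$, so $\Lambda_\nu(w)\le(1+o(1))p$. Since $\Lambda_\nu\ge0$, we also have $|w|^2\le(2+2/\delta+o(1))p$. Letting $\delta$ grow sufficiently slowly proves (12).

To obtain (1), take $\nu=\mu$, $p=(1-\kappa)^2D$, $\tau=2(1-\kappa)D\mathbf 1$, and $\theta=2p$. Markov's inequality gives $P_{\rm fp}\le e^{\Lambda_\mu(w)-\theta}\le e^{-(1-o(1))p}$. Each selected stimulus exceeds the threshold by $2\kappa(1-\kappa)D$, and the noise in its total input has variance at most $(2+o(1))\sigma^2p$. The Gaussian tail bound gives the second inequality.

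Next we show that no perceptron does better. Let $f_q$ be the density of $\bar\xi$. For $x$ in the interior of the support, let $\mu_w$ be the tilt with mean $x$, and let $A$ be its covariance. If $f_{q,w}$ is the density of the average of $q$ samples from $\mu_w$, then $f_q(x)=e^{-q\Lambda^*(x)}f_{q,w}(x)$.

Fix $\varepsilon>0$, and choose $k$ so that the gap in (5) is at most $\varepsilon N$. Let $g$ be the density of a sum of $k$ samples from $\mu_w$. Put $\ell=\lfloor q/k\rfloor$ and $s=\ell/(\ell-1)$. The sharp Young inequality [16], whose constant is computed from its Gaussian extremizers, and then (6) give
$$\|g^{*\ell}\|_\infty\le(e/\ell)^{N/2}\Big(\int g^s\Big)^{\ell-1}\le(e/\ell)^{N/2}e^{-h(g)+N/[2(\ell-1)]}.$$
Convolving with the remaining samples does not raise the maximum. Since $\ell\to\infty$, (5) gives $\|f_{q,w}\|_\infty\le(q/2\pi)^{N/2}(\det A)^{-1/2}e^{\varepsilon N+o(N)}$. By (10), $-\ln\det A\le\varepsilon N+C_\varepsilon\Lambda^*(x)$. For large $N$, therefore,
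$$f_q(x)\le(q/2\pi)^{N/2}\exp[2\varepsilon N-(q-C_\varepsilon)\Lambda^*(x)].$$
This implies $\mathbb E\exp[(q-C_\varepsilon)\Lambda^*(\bar\xi)-q|\bar\xi|^2/2]\le e^{2\varepsilon N}$. By (7), $|\bar\xi|^2=(2+o(1))D$ whp. Markov's inequality now gives $\Lambda^*(\bar\xi)\le(1+o(1))D$ whp. Every admissible perceptron responds to $\bar\xi$, so (8) proves the converse for $\kappa=0$.

For $\kappa>0$, the second inequality in (1) forces the response region to contain a ball of radius $(\kappa-o(1))\sqrt{2D}$ around each $\xi^i$, and hence around $\bar\xi$. Fix $0<\varepsilon<\kappa$, and take $\nu=\mu$, $\delta=\varepsilon^2/4$, and $z=(1-\kappa+\varepsilon)\bar\xi$. Conditional on the likely event $q|\bar\xi|^2\le(1+\eta_N)N$, the mean of the nonnegative variable $\Phi(z)$ is given by (14). The estimate for (15) shows that $\Phi(z)$ rarely falls appreciably below this mean, so its ratio to the mean tends to 1 in probability. Thus, whp,
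$$\min_x\Big[\Lambda^*(x)+\frac{|z-x|^2}{2\delta}\Big]=\Phi(z)\le(1-\kappa+\varepsilon)^2D .$$
The minimizer has $|x-z|\le\frac\varepsilon2\sqrt{2D}$, so it lies in the ball around $\bar\xi$. Applying (8) and letting $\varepsilon\to0$ completes the proof of (I).

The weights in (12) depend on the whole function $\Lambda_\mu$. We now show that the explicit weights (2) suffice when $q/\ln N\to\infty$. By (7), $|w_0|^2=(2+o(1))D$, and the margin is $2\kappa D$, so the false-negative bound holds. For false positives, fix $0<\varepsilon_0<1$ and put
$$p=(1-\varepsilon_0)(1-\kappa)^2D,\qquad K=\{\Lambda^*\le p\},\qquad F(y)=\max_{x\in K}x\cdot y .$$
The function $F$ is nonnegative, convex, and homogeneous. Log-concave tails give $\Lambda_\mu(w)\le C$ for $|w|\le c$, so $|x|\le Cp$ on $K$ and $F$ is $Cp$-Lipschitz. It suffices to prove that whp
$$F(w_0)\le2\sqrt{pD}+o(D). \tag{16}$$
Indeed, the response region then misses $K$, and (8) gives $P_{\rm fp}\le e^{-p}$. We first compare sums of stimuli with $G$, then estimate $\mathbb EF(G)$, and finally pass from $\bar\xi$ to $w_0$.

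*If $X^1,\dots,X^m$ are independent samples from $\mu$, $e_i$ are any fixed signs, and $m/\ln N\to\infty$, then*
$$\mathbb EF\Big(m^{-1/2}\sum_ie_iX^i\Big)\le(1+o(1))\,\mathbb EF(G)+o(1). \tag{17}$$

Adding Gaussian noise of standard deviation $N^{-2}$ and rescaling changes the left side by $o(1)$. We may thus assume that the samples have an isotropic density $e^{-V}$, with $V$ smooth, convex, and of bounded Hessian. Let $X_s$ be the stationary solution of $dX_s=-\nabla V(X_s)\,ds+\sqrt2\,dB_s$, and put $g_v(x)=\mathbb E[X_v\mid X_0=x]$. Two solutions driven by the same noise cannot move apart, so $\|\nabla g_v\|\le1$. By (4), $\mathrm{Cov}\,g_v(X_0)\preceq e^{-2cv}I$ with $c=1/C_0$. For an integer $L$, Itô's formula gives
$$X_L=g_L(X_0)+\sqrt2\int_0^L\nabla g_{L-s}(X_s)\,dB_s .$$
We take $L$ so large that the first term contributes $o(1)$ to (17). Let $Q_k$, for $0\le k<L$, be the quadratic variation matrix of the martingale over $k\le L-s\le k+1$. Its mean is $\mathrm{Cov}\,g_k(X_0)-\mathrm{Cov}\,g_{k+1}(X_0)$, so
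$$0\preceq Q_k\preceq2I,\qquad\mathbb EQ_k\preceq e^{-2ck}I,\qquad\sum_k\mathbb EQ_k\preceq I .$$

We bound the average of $m$ copies of $\sum_kQ_k$ using Tropp's inequality [17]. For independent copies $H_i$ of a symmetric $N\times N$ random matrix $H$, it states that
$$\mathbb P\Big[\lambda_{\max}\Big(\sum_{i\le m}H_i\Big)\ge y\Big]\le Ne^{-y}\|\mathbb Ee^H\|^m. \tag{18}$$
Given $0<\varepsilon<1$, choose $k_0$, depending only on $\varepsilon$, so that $\Theta=\frac12\sum_{k\ge k_0}e^{c(k+1)}Q_k$ has $\mathbb E\Theta\preceq\varepsilon I$. For $k\ge k_0$ and $ck\le v\le c(k+1)$, we have $\Theta\succeq e^vQ_k/2$. Operator monotonicity of $x/(x+e^v)$ then gives $\Theta(\Theta+e^vI)^{-1}\succeq Q_k/4$. Therefore
$$\ln(I+\Theta)=\int_0^\infty\Theta(\Theta+e^vI)^{-1}dv\succeq\frac c4\sum_{k\ge k_0}Q_k .$$
For these terms, use (18) with $H=\ln(I+\Theta)$ and $y=2\varepsilon m$. For the others, use $H=\beta\sum_{k<k_0}Q_k$ with $\beta=\varepsilon/(2k_0)$. Here $H\preceq\varepsilon I$, so $\|\mathbb Ee^H\|\le1+(1+\varepsilon)\beta$, and we take $y=(1+2\varepsilon)\beta m$.

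It follows that the normalized signed sum of the $m$ martingales has quadratic variation at most $(1+C\varepsilon)I$, except with probability $2Ne^{-c_\varepsilon m}\le N^{-10}$. Stop it before this bound is exceeded. By the Cauchy–Schwarz inequality, stopping changes the mean of $F$ by at most $Cp\sqrt N\,N^{-5}=o(1)$.

We finish with the martingale comparison used by Eldan and Lehec [18]. Let $M$ be the stopped martingale at its final time, let $[M]$ be its quadratic variation, and take $G$ independent. Since $\mathbb Ee^{iy\cdot M+y\cdot[M]y/2}=1$, the vector $M+((1+C\varepsilon)I-[M])^{1/2}G$ is Gaussian with covariance $(1+C\varepsilon)I$. Jensen's inequality gives $\mathbb EF(M)\le\sqrt{1+C\varepsilon}\,\mathbb EF(G)$, which proves (17).

The second step is the bound
$$\mathbb EF(G)\le(1+o(1))\sqrt{2pN}. \tag{19}$$
Mean-width bounds of this type are known up to a constant factor [19], but we need the factor 1. Put $t=2p/N\le1/q$. Let $X\sim\mu$, let $e^{-U}$ be the density of $Z=X+G/\sqrt t$, and set
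$$\rho=\nabla U(Z)=\sqrt tG+t(X-\mathbb E[X\mid Z]).$$
For any density $\nu'$ with mean $x'$, Jensen's inequality gives
$$U(z)\le\frac N2\ln\frac{2\pi}t+\mathrm{KL}(\nu'\|\mu)+\frac t2\big(\mathrm{Tr\,Cov}\,\nu'+|z-x'|^2\big).$$
Convexity gives $U(z)\ge U(Z)+\rho\cdot(z-Z)$. At $z=x'+\rho/t$, these combine to
$$\rho\cdot x'\le\Xi+\mathrm{KL}(\nu'\|\mu)+\frac t2\mathrm{Tr\,Cov}\,\nu',\qquad\Xi\stackrel{\rm def}{=}\rho\cdot Z-U(Z)-\frac{|\rho|^2}{2t}+\frac N2\ln\frac{2\pi}t. \tag{20}$$
Write $\mathbb E|\rho|^2=ytN$. Integration by parts gives $\mathbb E\,\rho\cdot Z=N$, and Stam's inequality [20] gives $\mathbb EU(Z)=h(Z)\ge\frac N2\ln[2\pi e/(yt)]$. Hence $\mathbb E\Xi\le\frac N2(1+\ln y-y)\le0$.

Given $x\in K$, let $\nu$ be the tilt with mean $x$, with covariance eigenvalues $a_j$. Observe a sample from $\nu$ along each eigenvector with $ta_j>1$, through independent Gaussian noise of variance $(t-1/a_j)^{-1}$. Let $\nu'$ be the resulting conditional density. Its mean averages to $x$.

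The average of $\mathrm{KL}(\nu'\|\mu)$ is $\mathrm{KL}(\nu\|\mu)$ plus the mutual information of the observation. By the Gaussian channel bound, this is at most $p+\frac12\sum_j\ln_+(ta_j)$. The average of $\mathrm{Tr\,Cov}\,\nu'$ is at most the error of the best linear estimator, $\sum_j\min(a_j,1/t)$. Averaging (20) gives
$$\rho\cdot x\le\Xi+p+\frac12\sum_j\varphi(ta_j),\qquad\varphi(v)=\min(v,1)+\ln_+v .$$
By rigidity, all but $o(N)$ terms of the sum are at most $(1+o(1))t$. By (11), each remaining term is at most $Ct+\varphi(Ctp^2/j^2)$. Since $\int_0^\infty\varphi(v^{-2})\,dv=4$, the whole sum is at most $(1+o(1))tN+Cp\sqrt t=(2+o(1))p$, uniformly in $x$. Thus $\mathbb EF(\rho)\le(2+o(1))p$.

The formula for $\rho$ and Jensen's inequality give
$$\sqrt t\,\mathbb EF(G)\le\mathbb EF(\rho)+t\,[\mathbb EF(X)+\mathbb EF(-X)].$$
Use (17) with $m=\lceil\sqrt{q\ln N}\rceil$, conditioning on the first summand. It gives $\mathbb EF(\pm X)\le2\sqrt m\,[\mathbb EF(G)+1]$. Because $tm\to0$, these terms can be absorbed on the left, and (19) follows.

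For the third step, (17) and (19) give $\mathbb EF(\bar\xi)\le(2+o(1))\sqrt{pD}$, while (4) gives $\mathrm{Var}\,F(\bar\xi)\le Cp^2/q=o(D^2)$. It remains to show that $F(w_0-\bar\xi)=o(D)$ whp.

Write $w_0-\bar\xi=q^{-1}\sum_i\gamma_i\xi^i$. Let $v_i$ be the shortest vector with $v_i\cdot\xi^j=1$ for all $j\ne i$, which is independent of $\xi^i$. Block inversion of $\Gamma$, as in Ref. [21], gives
$$1+\gamma_i=N(\Gamma^{-1})_{ii}\,(1-\xi^i\cdot v_i).$$
Under (7), $N(\Gamma^{-1})_{ii}=1+o(1)$ and $|v_i|^2\le1/D$ for all $i$. Fix $\varepsilon>0$. If $|\gamma_i|>2\varepsilon$, then $\gamma_i^2\le4(\xi^i\cdot v_i)^4/\varepsilon^2$. Log-concave fourth moments give this bound a mean of at most $C_\varepsilon/D^2$ on the event $|v_i|^2\le1/D$. By (7), such indices contribute a vector whose squared length has mean at most $C_\varepsilon/D$ on that event. Whp its value under $F$ is $o(D)$.

The other indices contribute at most $2\varepsilon\max_{x\in K}q^{-1}\sum_i|\xi^i\cdot x|$. With independent random signs $e_i$, symmetrization and contraction [22] bound the mean of this maximum by
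$$\max_{x\in K}|x|+2\,\mathbb EF\Big(q^{-1}\sum_ie_i\xi^i\Big)\le CD,$$
where we used (17) and (19). Letting $\varepsilon\to0$ proves (16), and letting $\varepsilon_0\to0$ proves the first half of (II).

Now suppose that $b=(\ln N)/(2q)\to\infty$. Let $X$ be an $N\times q$ matrix of independent entries with density $2^{-1/2}e^{-\sqrt2|x|}$, and let $\xi=OX$ for a uniformly random orthogonal matrix $O$. Every value of $O$ defines an isotropic log-concave input distribution, so the mean and covariance reveal nothing about $O$.

A given row of $X$ has a prescribed sign pattern, with all entries of size at least $b$, with probability $2^{-q}N^{-1/\sqrt2}$. Since $2^q=N^{o(1)}$, whp every pattern occurs in this way. Then $\|X\lambda\|_\infty\ge b\|\lambda\|_1$ for all $\lambda$. Chebyshev's inequality and (7) also give $\|\Gamma\mathbf 1\|_\infty\le2N$ whp.

Let the rule, possibly randomized, return $(w,\theta)$. Put $v=O^Tw$, and let $X\lambda$ be the projection of $v$ onto the column space of $X$. Let $S$ be the reflection that fixes this space and negates its orthogonal complement. Given $X$, replacing $O$ by $OS$ preserves both $\xi$ and the law of $O$, and replaces $v$ by $Sv$. As $v+Sv=2X\lambda$, we have $\|v\|_\infty\ge\|X\lambda\|_\infty$ with probability at least $\frac12$. On these events, admissibility gives
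$$\theta\le w\cdot\bar\xi=\lambda\cdot\Gamma\mathbf 1/q\le4D\|\lambda\|_1\le4D\|v\|_\infty/b .$$
A false positive occurs if the input along the largest coordinate of $v$ reaches the threshold by itself and the other coordinates contribute a nonnegative total. Hence $P_{\rm fp}\ge\frac14e^{-4\sqrt2D/b}=e^{-o(D)}$ with probability at least $\frac12-o(1)$. Since this holds on average over $O$, it holds for some fixed $O$. This completes (II).

To prove (III), we represent a heavy-tailed input as a log-concave vector multiplied by a random intensity. Let $(Y,T)\in\mathbb R^N\times(0,\infty)$ have density proportional to $t^{\alpha-1}e^{-tV(y/t)}$. This is log-concave, because $\alpha\ge1$ and $tV(y/t)$ is convex. Substituting $y=tu$ and integrating over $t$ shows that $u=Y/T$ has density $\mu$. Write $\xi^i=Y^i/T_i$. The response condition becomes $w\cdot Y-\theta T\ge0$, so (I) in dimension $N+1$ gives the upper bound in (3). Gaussian inputs belong to the class and attain it.

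For the lower bound, rescale $(Y,T)$ so that $\mathbb ET=1$, and translate $u$ so that $\mathbb EY=0$. The density of $T$ is $t^{\alpha-1}$ times a log-concave function. It therefore exceeds the gamma density of shape $\alpha$ and mean 1 exactly on an interval. Every convex function of $T$ then has mean at most its mean under that gamma law, as one sees by subtracting the chord over the interval [23]. In particular,
$$\mathbb Ee^{-sT}\le(1+s/\alpha)^{-\alpha},\qquad\mathbb ET^2\le1+1/\alpha,\qquad\mathbb ET^4\le24 .$$

Let $s$ be the maximizer in (3). It solves $s/(2D)=\alpha/(\alpha+s)$, which implies
$$s\le2D=o(N),\qquad\frac{s^2}{4D}\le\min\Big\{\frac\alpha2,\,E_\alpha(D)\Big\}. \tag{21}$$
Let $\nu$ be the law of $Y$ after the joint density is tilted by $e^{-sT}$. It is log-concave, and the relative entropy of the original law of $Y$ with respect to $\nu$ is at most $s+\ln\mathbb Ee^{-sT}\le s$. Project $Y$ onto a hyperplane orthogonal to the mean of $\nu$, and choose coordinates that make its original law isotropic. Both laws now have zero mean, so (12) applies in dimension $N-1$.

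As (12) holds for all $\tau$ at once, we may take $\tau_i=sT_i$. By Chebyshev's inequality, $|\tau|^2\le2p(N-1)$ whp for some $p=(1+o(1))(1+1/\alpha)s^2/(4D)$. The resulting weights satisfy $w\cdot\xi^i=s$. With $\theta=s$,
$$P_{\rm fp}\le\mathbb Ee^{w\cdot Y-sT}=e^{\Lambda_\nu(w)}\,\mathbb Ee^{-sT}\le e^{(1+o(1))p}(1+s/\alpha)^{-\alpha}.$$
By (21), $\ln(1/P_{\rm fp})\ge(1-o(1))E_\alpha(D)-\frac12$. Since $E_\alpha(D)\ge E_1(D)\to\infty$, the lower bound follows.

To see that it is attained, let $T$ have the gamma law above, and let $Y$ be independent with the isotropic density proportional to $e^{-\sqrt{N+1}|y|}$. Then $\mu\propto(\alpha+\sqrt{N+1}\,|u|)^{-(N+\alpha)}$. Every admissible perceptron responds to the convex combination $\sum_iY^i/\sum_iT_i$ of the selected stimuli. Whp its length is at most some deterministic $d=(1+o(1))\sqrt{2D}$. Spherical symmetry gives $P_*\ge\mathbb P(Y_1-dT\ge0)$, where $Y_1$ is one component of $Y$. Wherever it is finite,
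$$\ln\mathbb Ee^{vY_1}=-\frac{N+1}2\ln\Big(1-\frac{v^2}{N+1}\Big)\ge\frac{v^2}2 .$$
The transform $\Lambda^*$ of the log-concave variable $Y_1-dT$ is therefore at most $E_\alpha(d^2/2)=(1+o(1))E_\alpha(D)$ at the origin. An application of (8) completes the proof of (III).

These results show that the exponent $N/2q$, although first computed from spherical symmetry, requires only log-concavity. For $q=o(N/\ln N)$, it cannot be improved even by listing the nonselected stimuli in advance. By the $\varepsilon$-net theorem [24], $e^{(1+\varepsilon)D}$ random stimuli meet every half-space of probability at least $e^{-(1+\varepsilon/2)D}$, with probability tending to 1. By (I), this includes the response region of every admissible perceptron.

Our analysis gives leading exponents only, without rates for the error terms. It does not decide (II) when $q$ is proportional to $\ln N$, and it does not treat $\alpha<1$. The assumption $q\to\infty$ cannot be dropped: for fixed $q\ge2$, inputs uniform in a ball have exponent $-\frac N2\ln(1-1/q)$ to leading order.

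Finally, unimodality alone does not guarantee a capacity exponential in $N/q$. For fixed $\alpha$, the extremal density above has $P_*=(N/q)^{-\alpha/2+o(1)}$. Its false positives come from occasional stimuli of very high intensity $1/T$. A circuit that divided out this intensity would be left with the log-concave input $Y$, and would recover the full exponent $N/2q$.

---

[1] J. Perez-Orive *et al.*, Science **297**, 359 (2002).

[2] V. Itskov and L. F. Abbott, Phys. Rev. Lett. **101**, 018101 (2008).

[3] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

[4] E. Gardner, J. Phys. A **21**, 257 (1988).

[5] D. L. Donoho and J. Tanner, J. Amer. Math. Soc. **22**, 1 (2009).

[6] P. Baldi and R. Vershynin, arXiv:2102.10148.

[7] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, Constr. Approx. **34**, 61 (2011); numbering as in arXiv:0904.4723.

[8] B. Grechuk, A. N. Gorban, and I. Y. Tyukin, arXiv:2010.05241.

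[9] S. Brazitikos, A. Giannopoulos, and M. Pafis, Probab. Theory Relat. Fields **188**, 309 (2024), combined with the slicing theorem of B. Klartag and J. Lehec, arXiv:2412.15044.

[10] C. Borell, Period. Math. Hungar. **6**, 111 (1975).

[11] P. Bizeul, B. Klartag, and J. Lehec, arXiv:2610.05474, Theorem 1.1, which builds on a criterion of Song and Zhang; see also K. Balasubramanian and S. Kasiviswanathan, arXiv:2610.07728.

[12] K. Ball and V. H. Nguyen, Studia Math. **213**, 81 (2012); numbering as in arXiv:1206.5098.

[13] M. Fradelizi, M. Madiman, and L. Wang, in *High Dimensional Probability VII* (Birkhäuser, 2016), p. 45.

[14] A. Giannopoulos and M. Pafis, arXiv:2611.29020, Proposition 2.3 and Lemmas 4.1 and 5.1.

[15] S. Brazitikos and G. Chasapis, *Sharp estimates for the Cramér transform of log-concave measures and geometric applications*, Adv. Math., Theorem 1.1; restated as Eq. (1.8) of Ref. [14].

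[16] W. Beckner, Ann. Math. **102**, 159 (1975); H. J. Brascamp and E. H. Lieb, Adv. Math. **20**, 151 (1976).

[17] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[18] R. Eldan and J. Lehec, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116 (Springer, 2014), p. 107.

[19] *A quantitative reverse Hargé inequality and applications in convex geometry*, arXiv:2612.43060, Theorem 7.1; see also P. Bizeul, arXiv:2607.29458, and G. Paouris and R. Pathak, arXiv:2607.29522.

[20] A. J. Stam, Inf. Control **2**, 101 (1959).

[21] D. Hsu, V. Muthukumar, and J. Xu, *On the proliferation of support vectors in high dimensions*, in Proceedings of AISTATS (2021).

[22] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

[23] W. Whitt, J. Appl. Probab. **22**, 619 (1985).

[24] D. Haussler and E. Welzl, Discrete Comput. Geom. **2**, 127 (1987).
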